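# A SHORT PROOF OF THE CONVERGENCE THEOREMS FOR THE ALGORITHM OF BEST, BRÄUNINGER, RITTER AND ROBINSON

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Best, Bräuninger, Ritter and Robinson solve nonlinear programs by alternating between a penalty method and Robinson's linearly constrained method. We give a short, self-contained proof of their convergence theorems. We keep their standing assumptions: the problem is feasible and continuously differentiable, the objective is bounded below, the constraint violation is coercive, and the subproblem solver obeys their selection rules.

Either the iterates converge to a Kuhn-Tucker point, or there are infinitely many penalty iterates, whose cluster points are feasible and are stationary when the active gradients are independent. Suppose that the limit, or just one primal-dual cluster point of the penalty iterates, satisfies linear independence, strict complementarity and second order sufficiency, and that the functions are twice continuously differentiable near it. Then only finitely many penalty steps occur and the convergence is Q-quadratic. The rate follows from one application of the classical inverse function theorem.

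AMS(MOS) Subject Classifications - 90C30, 65K05

Key Words - Penalty methods, linearly constrained Lagrangian methods, quadratic convergence

## SIGNIFICANCE AND EXPLANATION

A reliable but slow optimization method can be used to supply starting points for a fast but local one. To justify such a combination, one must show that the fast method eventually takes over for good. This paper shows that, for one such algorithm and near a nondegenerate solution, both the takeover and the speed follow from a single estimate of elementary calculus.

## 1) INTRODUCTION, GENERAL DESCRIPTION OF THE PROOF

This paper reproves the two convergence results of Best, Bräuninger, Ritter and Robinson [2]. Theorem 1 below is their global theorem. Theorem 2 contains their main result, Theorem 3 of [2], on finite termination of the penalty phase and quadratic convergence to a nondegenerate Kuhn-Tucker point.

The algorithm of [2] develops a two-phase scheme of Rosen [11]. A penalty step supplies a point and a guess at the active constraints. Robinson's iteration [9] is then run with these constraints linearized and imposed as equations. If it fails certain tests, the penalties are raised and the process restarts. Related methods are discussed in [5] and [12].

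The proof of the rate in [2] is indirect. It shows that the equality constrained subproblems eventually have the same solutions as Robinson's inequality constrained ones. It then invokes the convergence theorem of [9], together with further estimates extracted from the proof of that theorem. The local theory of [9] has since been derived from quantitative perturbation bounds for nonlinear programs [10] and, under weaker hypotheses, from Newton frameworks for generalized equations [6], [7]. These treatments concern the local iteration. To obtain the theorem of [2] from them, one must still account for the choice of active set and for the switching tests.

Here we work directly with the subproblem that the algorithm solves. Its Kuhn-Tucker conditions form a smooth system $G(z,w)=0$, where $w$ is the current iterate and $z$ the next. With the correct active set, *the solution $\bar z$ itself satisfies this system up to an error $O(\|w-\bar z\|^2)$*. The map $(z,w)\mapsto(G(z,w),w)$ has a Lipschitz local inverse, so the next iterate exists and lies within $O(\|w-\bar z\|^2)$ of $\bar z$. The switching tests then hold by continuity and a geometric bound.

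Thus no inequality constrained subproblem is introduced, and no convergence or perturbation theorem for nonlinear programs is used. The argument also dispenses with the assumption in [2] that the whole sequence converges.

The ingredients have precedents. The closest is [10], where the current iterate is treated as a parameter and the distance to a Kuhn-Tucker point is bounded by a residual; see also [3] and [7]. Q-quadratic convergence of Robinson's local method is known [6]. The nonsingularity calculation in Lemma 2 is classical [4], [8]. Section 4 is the usual penalty argument, condensed from [2] with the least squares multiplier formula found in [1]. Trapping the iterates in a ball is also a standard device [1]. The contribution is the short direct route from these elements to the full theorem.

## 2) FORMULATION OF THE PROBLEM

Let $s=m+q+p$. The problem is

$$\text{PR:}\quad \min\{f(x)\mid x\in M\},\qquad M=\{x\in E^n\mid h_i(x)\le0\ (i\le m),\ \ h_i(x)=0\ (m<i\le s)\}.$$

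All functions are continuously differentiable, and the last $p$ of the $h_i$ are affine. Let $S$ be the set on which these $p$ functions vanish. Norms are Euclidean, a prime denotes transposition, and $\nabla h(x)$ is the matrix with columns $\nabla h_i(x)$. With the signs of [2], a pair $(x,u)$ is a Kuhn-Tucker point of PR if

$$x\in M,\qquad \nabla f(x)=\nabla h(x)u,\qquad u_i\le0\ \text{ and }\ u_ih_i(x)=0\quad(i\le m).$$

**The penalty subproblem.** Put $r_i=\max\{h_i,0\}$ for $i\le m$ and $r_i=h_i$ for $m<i\le m+q$. The subproblem is to minimize over $S$ the function

$$P(x;\mu)=f(x)+\sum_{i=1}^{m+q}\mu_i r_i(x)^4 .$$

**The linearized subproblem.** Throughout, $z=(x,u)$ and $w=(y,v)$ denote points of $E^n\times E^s$. Put $Lh_i(x;y)=h_i(y)+\nabla h_i(y)'(x-y)$. For $I\subset\{1,\dots,s\}$, the subproblem is

$$\mathrm{LPH}(w,I):\quad \min_x\Big\{f(x)-\sum_{i=1}^{s}v_i\,[h_i(x)-Lh_i(x;y)]\ \Big|\ Lh_i(x;y)=0,\ i\in I\Big\}.$$

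Multipliers with $i\notin I$ are set to zero. The Kuhn-Tucker points of $\mathrm{LPH}(w,I)$ are therefore exactly the zeros $z$ of

$$G_I(z,w)=\begin{pmatrix}\nabla f(x)-[\nabla h(x)-\nabla h(y)]v-\nabla h(y)u\\ Lh_i(x;y),\quad i\in I\\ u_i,\quad i\notin I\end{pmatrix}.\tag{1}$$

**The solver.** As in [2], the subproblems are given to a procedure $\Psi$ with two properties. For $\mathrm{LPH}(w,I)$ it returns a Kuhn-Tucker point nearest to $w$, if any exists. For the penalty subproblem it returns a Kuhn-Tucker point with $P(x;\mu)\le\gamma$, where $\gamma$ does not depend on $\mu$.

## 3) THE ALGORITHM

The following standing assumption is that of [2].

**Assumption 1.**

i) $f\ge\tau$ on $S$ for some number $\tau$.

ii) $\max_i|r_i(x)|\to\infty$ as $\|x\|\to\infty$, $x\in S$.

iii) $M\ne\emptyset$.

This assumption ensures that the second requirement on $\Psi$ can be met. Indeed, for $\hat x\in M$ and positive $\mu_i$, the set $\{x\in S\mid P(x;\mu)\le f(\hat x)\}$ is nonempty and compact. Hence $P$ has a minimizer on the affine set $S$, and this is a Kuhn-Tucker point with $P\le f(\hat x)$.

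In the algorithm, to *restart* means to multiply every $\mu_i$ by 10 and go to Step 1.

**Step 0:** Choose $x_0$ and $\alpha,\beta>0$. Set $j=0$ and all $\mu_i=1$.

**Step 1:** Increase $j$ by one and set $k=j$. Apply $\Psi$ to the penalty subproblem, obtaining $x_k$ and the multipliers $(u_k)_i$, $i>m+q$. Complete $z_k=(x_k,u_k)$ by
$$(u_k)_i=-4\mu_i r_i(x_k)^3,\qquad i\le m+q.$$

**Step 2:** If some $|r_i(x_k)|$ exceeds $\beta$, multiply $\mu_i$ by 10 for each such $i$ and go to Step 1.

**Step 3:** Set $I_k=\{i\le m\mid |h_i(x_k)|<-(u_k)_i\}\cup\{m+1,\dots,s\}$. If $I_k$ has more than $n$ elements, restart.

**Step 4:** If $\mathrm{LPH}(z_j,I_k)$ has no Kuhn-Tucker point, restart. Otherwise let $z_{j+1}$ be the one returned by $\Psi$, and increase $j$ by one.

**Step 5:** Go to Step 4 if
$$\|z_j-z_{j-1}\|\le\alpha2^{k-j},\qquad (u_j)_i\le0\quad(i\in I_k,\ i\le m),\qquad Lh_i(x_j;x_{j-1})\le0\quad(i\notin I_k).$$
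Otherwise restart.

This is the algorithm of [2], except that the formula for $u_k$ has been moved from Step 3 to Step 1, which changes no decision. We call the points produced by Step 1 *penalty iterates*. By their construction,

$$\nabla f(x_k)=\nabla h(x_k)u_k,\qquad (u_k)_i\le0\quad(i\le m).\tag{2}$$

## 4) CONVERGENCE

One lemma on the penalty iterates prepares the global theorem.

**Lemma 1**

*Under Assumption 1 the penalty iterates $x_k$ are bounded. If there are infinitely many, all their cluster points lie in $M$.*

**Proof:** Since $x_k\in S$ and $P(x_k;\mu)\le\gamma$, the current weights satisfy

$$\mu_i r_i(x_k)^4\le\gamma-\tau,\qquad i\le m+q.\tag{3}$$

As $\mu_i\ge1$, boundedness follows from Assumption 1(ii). By (3), Step 2 can raise $\mu_i$ only while $\mu_i<(\gamma-\tau)/\beta^4$, so it does so only finitely often. Every other return to Step 1 is a restart. Thus, if there are infinitely many penalty iterates, every $\mu_i$ tends to infinity, and (3) gives $r_i(x_k)\to0$. ∎

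**Theorem 1**

*Let Assumption 1 hold.*

i) *If there is a last penalty iterate $z_k$, then $\{z_j\}$ converges to a Kuhn-Tucker point $\bar z$ of PR, and $\|z_j-\bar z\|\le\alpha2^{k-j}$ for $j\ge k$.*

ii) *If a subsequence of the penalty iterates $x_k$ converges to $\bar x$, then $\bar x\in M$. If the gradients of the constraints active at $\bar x$ are linearly independent, then the corresponding $u_k$ converge to some $\bar u$, and $(\bar x,\bar u)$ is a Kuhn-Tucker point of PR.*

**Proof:**

i) Every $z_j$ with $j>k$ passes Step 5. Summing the bounds on the steps shows that $z_j$ converges to some $\bar z$ at the stated rate. Letting $j\to\infty$ in $G_{I_k}(z_{j+1},z_j)=0$ gives

$$\nabla f(\bar x)=\nabla h(\bar x)\bar u,\qquad h_i(\bar x)=0\quad(i\in I_k),\qquad \bar u_i=0\quad(i\notin I_k).\tag{4}$$

The other two tests of Step 5 give, in the limit, $\bar u_i\le0$ for $i\in I_k$, $i\le m$, and $h_i(\bar x)\le0$ for $i\notin I_k$. Since $I_k$ contains all the equality constraints, $\bar z$ is a Kuhn-Tucker point.

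ii) Lemma 1 gives $\bar x\in M$. Far enough along the subsequence, each constraint inactive at $\bar x$ has $h_i(x_k)<0$ and hence $(u_k)_i=0$. Let $N_k$ have as columns the gradients at $x_k$ of the constraints active at $\bar x$. By (2) and linear independence, the remaining components of $u_k$ eventually equal $(N_k'N_k)^{-1}N_k'\nabla f(x_k)$, and so they converge. Passing to the limit in (2) completes the proof. ∎

## 5) QUADRATIC RATE OF CONVERGENCE

For the rate we add the following assumption.

**Assumption 2.** The point $\bar z=(\bar x,\bar u)$ is the limit of $\{z_j\}$, or the limit of an infinite subsequence of the penalty iterates. With $A=\{i\mid h_i(\bar x)=0\}$, the following conditions hold.

i) The vectors $\nabla h_i(\bar x)$, $i\in A$, are linearly independent.

ii) $\bar u_i<0$ for all $i\in A$ with $i\le m$.

iii) $f$ and the $h_i$ are twice continuously differentiable near $\bar x$.

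iv) The matrix $W=\nabla^2f(\bar x)-\sum_i\bar u_i\nabla^2h_i(\bar x)$ satisfies $d'Wd>0$ for all $d\ne0$ with $\nabla h_i(\bar x)'d=0$, $i\in A$.

Conditions (i)–(iv) are those of [2], where $\bar z$ is required to be the limit of $\{z_j\}$. In either case $\bar z$ is a Kuhn-Tucker point by Theorem 1. In particular, $h_i(\bar x)<0$ and $\bar u_i=0$ for $i\notin A$.

The next lemma is the whole of the local analysis.

**Lemma 2**

*Under Assumptions 1 and 2 there is $C>0$ such that, for every $w$ sufficiently near $\bar z$, the problem $\mathrm{LPH}(w,A)$ has a unique Kuhn-Tucker point $T(w)$ nearest to $w$, and*

$$\|T(w)-\bar z\|\le C\|w-\bar z\|^2.\tag{5}$$

**Proof:** Write $G=G_A$. Substitute $z=\bar z$ in (1) and use $\nabla f(\bar x)=\nabla h(\bar x)\bar u$. Taylor's formula gives

$$G(\bar z,w)=\begin{pmatrix}[\nabla h(\bar x)-\nabla h(y)](\bar u-v)\\ Lh_i(\bar x;y)-h_i(\bar x),\quad i\in A\\ 0\end{pmatrix}=O(\|w-\bar z\|^2).\tag{6}$$

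Near $(\bar z,\bar z)$ the map $G$ is continuously differentiable, and its derivative with respect to $z$ at that point is nonsingular. Indeed, a vector $(d,e)$ in the kernel satisfies

$$Wd=\nabla h(\bar x)e,\qquad \nabla h_i(\bar x)'d=0\quad(i\in A),\qquad e_i=0\quad(i\notin A).$$

Hence $d'Wd=0$, so $d=0$ by (iv), and then $e=0$ by (i).

By the inverse function theorem, $(z,w)\mapsto(G(z,w),w)$ maps some neighborhood $U$ of $(\bar z,\bar z)$ one-to-one onto a neighborhood of $(0,\bar z)$, and the inverse has a Lipschitz constant $\lambda$. Thus, for $w$ near $\bar z$, there is exactly one zero $T(w)$ of $G(\cdot,w)$ with $(T(w),w)\in U$. Comparing the images of $(T(w),w)$ and $(\bar z,w)$ yields

$$\|T(w)-\bar z\|\le\lambda\|G(\bar z,w)\|,$$

and (5) follows from (6).

Any other zero $z$ has $(z,w)\notin U$. As $w\to\bar z$, such zeros stay at least a fixed positive distance from $w$, whereas $\|T(w)-w\|\to0$. So $T(w)$ is the nearest zero. ∎

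The main theorem now follows by checking the tests of the algorithm on a small ball.

**Theorem 2**

*Let Assumptions 1 and 2 hold.*

i) *There are only finitely many penalty iterates.*

ii) *The sequence $\{z_j\}$ converges to the Kuhn-Tucker point $\bar z$, and $\|z_{j+1}-\bar z\|\le C\|z_j-\bar z\|^2$ for all large $j$. In particular, the convergence is R-quadratic.*

**Proof:**

i) The strict inequalities

$$\begin{aligned}&|r_i(x)|<\beta &&(i\le m+q),\\ &|h_i(x)|<-u_i &&(i\in A,\ i\le m),\\ &|h_i(x)|>-u_i,\quad Lh_i(x;y)<0\qquad &&(i\notin A)\end{aligned}\tag{7}$$

hold at $z=w=\bar z$. Choose a closed ball $B$ about $\bar z$, of radius $0<\rho\le\min\{\alpha/3,\,1/(2C)\}$, so small that (7) holds for all $z,w\in B$ and Lemma 2 applies to all $w\in B$. By (5), $T$ at least halves the distance to $\bar z$ on $B$.

Suppose a penalty iterate $z_k$ lies in $B$. By (7) it passes Step 2, and $I_k=A$. This set has at most $n$ elements by linear independence, so Step 3 is passed as well. Inductively, for each $j>k$, Step 4 produces $z_j=T(z_{j-1})\in B$ with

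$$\|z_j-\bar z\|\le\rho2^{k-j},\qquad\text{and hence}\qquad \|z_j-z_{j-1}\|\le3\rho2^{k-j}\le\alpha2^{k-j}.$$

This is the first test of Step 5, and (7) supplies the other two. So *a penalty iterate in $B$ is the last penalty iterate*. If there were infinitely many penalty iterates, Assumption 2 would place one of them in $B$, a contradiction.

ii) Let $z_k$ be the last penalty iterate. Only the first alternative in Assumption 2 is now possible, so $z_j\to\bar z$ and (4) holds. The second relation in (4) gives $I_k\subset A$. The third, with Assumption 2(ii), gives $A\subset I_k$. Therefore $z_{j+1}=T(z_j)$ for all large $j$, and (5) is the asserted estimate. Iterating it from a large index $l$ with $z_l\in B$ gives

$$C\|z_j-\bar z\|\le(1/2)^{2^{\,j-l}},\qquad j\ge l,$$

which is R-quadratic convergence. ∎

## REFERENCES

[1] Bertsekas, D.P., *Nonlinear Programming*, 2nd ed., Athena Scientific, Belmont, 1999.

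[2] Best, M.J., Bräuninger, J., Ritter, K. and Robinson, S.M., "A globally and quadratically convergent algorithm for general nonlinear programming problems", MRC Technical Summary Report 1973, University of Wisconsin-Madison, July 1979; Computing 26, 1981, pp. 141-153. Theorem numbers refer to the report.

[3] Dontchev, A.L. and Rockafellar, R.T., *Implicit Functions and Solution Mappings*, Springer, 2009.

[4] Fiacco, A.V. and McCormick, G.P., *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*, Wiley, New York, 1968.

[5] Friedlander, M.P. and Saunders, M.A., "A globally convergent linearly constrained Lagrangian method for nonlinear optimization", SIAM Journal on Optimization 15, 2005, pp. 863-897.

[6] Izmailov, A.F. and Solodov, M.V., "Inexact Josephy-Newton framework for generalized equations and its applications to local analysis of Newtonian methods for constrained optimization", Computational Optimization and Applications 46, 2010, pp. 347-368.

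[7] Izmailov, A.F. and Kurennoy, A.S., "Abstract Newtonian frameworks and their applications", SIAM Journal on Optimization 23, 2013, pp. 2369-2396.

[8] McCormick, G.P., "Penalty function versus nonpenalty function methods for constrained nonlinear programming problems", Mathematical Programming 1, 1971, pp. 217-238.

[9] Robinson, S.M., "A quadratically-convergent algorithm for general nonlinear programming problems", Mathematical Programming 3, 1972, pp. 145-156.

[10] Robinson, S.M., "Perturbed Kuhn-Tucker points and rates of convergence for a class of nonlinear-programming algorithms", Mathematical Programming 7, 1974, pp. 1-16.

[11] Rosen, J.B., "Two-phase algorithm for nonlinear constraint problems", Technical Report 77-8, Computer Science Department, University of Minnesota, 1977.

[12] Van der Hoek, G., *Reduction Methods in Nonlinear Programming*, Mathematical Centre Tracts 126, Amsterdam, 1980.
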